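# Adversarial Bilevel Contracting under Volatility Ambiguity Is a Game of Control and Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the bilevel max-min problem of a principal who contracts with an agent while an adversary acts on the volatility, the drift and the accident intensities of a project. Earlier work associates with this problem a Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation in which the adversary picks the volatility. We show that this equation does not give the value in general, because a max-min agent needs incentives along only one volatility scenario. The value is that of a zero-sum game in which the *principal* picks the volatility and the adversary picks the time at which to depart from it, leaving her the robust first-best value. It is also the smallest viscosity supersolution of an integro-differential obstacle problem. We obtain a second equation when the agent must be optimal after every history. We assume no Isaacs condition, ellipticity, bound on the sensitivities of the contract or comparison principle. In a cybersecurity model with ambiguous audit noise, a worst-case principal obtains exactly her best-case value.

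## 1. Introduction

Anderson and Moore (2006) observed that *"security failure is caused at least as often by bad incentives as by bad design"*. A holding company cannot see how carefully a subsidiary protects its network, and neither firm knows the law of the attacks it will face. Mastrolia and Yan (2025) model this as an agency problem with accidents in which both firms guard against the worst attacker. We determine the value of this problem.

### 1.1 Incentives under ambiguity

The principal offers a payment $\xi$ and recommends an effort $\alpha$. Each party evaluates the pair under its own worst-case model. The principal solves
$$
\sup_{\xi}\ \sup_{\alpha\text{ best response to }\xi}\ \inf_{\text{models}}\ \mathbb E\Big[F^P(X_T)-\xi-\int_0^T C^P\,ds\Big],
\tag{1.1}
$$
subject to the agent's participation. The inner supremum is the usual convention of contract theory since Holmström and Milgrom (1987).

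The established approach follows Sannikov (2008) and Cvitanić, Possamaï and Touzi (2018). One represents the agent's value by a second-order BSDE and substitutes a maximizer of his Hamiltonian for $\alpha$. What remains is a differential game between the principal and the adversary.

Under volatility ambiguity, this substitution discards best responses that matter. Volatility is observable, so the principal can single out one scenario, which we call the *anchor*. Along the anchor she provides ordinary incentives, and the agent cannot obtain more than his reservation utility $y$. Away from it she recommends any effort she likes, and only ensures that obedience is worth at least $y$. No deviation raises the agent's worst case above $y$, so obedience is a best response. Moral hazard ends as soon as the volatility leaves the anchor.

**Main result.** We prove that nothing better is possible. If $w$ is the robust first-best value and $Y$ is the agent's promised utility, then (1.1) equals
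$$
\sup_{\text{volatility, incentives}}\ \ \inf_{\text{hidden attack},\ \tau}\ \mathbb E\Big[w(\tau,X_\tau,Y_\tau)-\int_0^\tau C^P\,ds\Big].
\tag{1.2}
$$
This is a controller-and-stopper game in the sense of Karatzas and Sudderth (2001), with the volatility on the side of the supremum.

### 1.2 Comparison with earlier work

- *Contracts under volatility ambiguity.* Mastrolia and Possamaï (2018) and Sung (2022) treat exponential utilities. Hernández-Santibáñez and Mastrolia (2019) allow general utilities, and Mastrolia and Yan (2025) add accidents. The last two papers pose the problem as in (1.1) and reach an HJBI equation for elementary controls, conditionally on a comparison principle. Mastrolia and Yan also take the set of best responses to be a singleton. In Section 5.2 the agent's Hamiltonian has a unique maximizer and their equation has a classical solution, yet the value (1.1) is strictly larger.

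- *Volatility control.* Chiusolo and Hubert (2024) and Chiusolo, Hubert, Possamaï and Touzi (2026) show that the principal can dictate a volatility chosen by the agent. Here it is chosen by an adversary, whom no contract binds.

- *Max-min agents and tie-breaking.* In static models, ambiguity aversion is known to relax incentive constraints; see de Castro and Yannelis (2018) and Dütting, Feldman, Peretz and Samuelson (2024). Li, Zhang and Zhu (2026) study a leader who expects the least favorable equilibrium of several followers. We have not found (1.2) in this literature.

Our contributions are the following.

1. We prove (1.2) and characterize the value by an obstacle problem.
2. We solve the problem in which the effort must be optimal after every history. Its Hamiltonian is the minimum of a worst-case first-best Hamiltonian and a best-case second-best Hamiltonian. Time consistency therefore does not restore the HJBI equation.

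We work with bounded data, contracts of bounded utility and finitely many types of accident. Values are characterized as smallest supersolutions, and we construct $\varepsilon$-optimal contracts without claiming that optimal ones exist.

Section 2 sets up the model and Section 3 treats the agent. Section 4 contains the main theorem, and Section 5 applies it to cyber risk. The longer proofs are in the appendices.

## 2. The model and the bilevel problem

### 2.1 Weak formulation

Fix $T>0$. Under $\mathbb P$, let $W$ be a $d$-dimensional Brownian motion and $N=(N^1,\dots,N^m)$ independent standard Poisson processes. Let $(\mathcal F_t)$ be their augmented filtration, and let $\Theta,A,H$ be compact metric spaces.

The adversary chooses predictable processes $\theta\in\mathfrak T$ and $\eta\in\mathfrak H$, with values in $\Theta$ and $H$. The volatility regime $\theta$ is observed, for instance through quadratic variation, while $\eta$ is hidden. The state $X=X^\theta$ in $\mathbb R^n$ solves
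$$
dX_s=\mu(s,X_s,\theta_s)\,ds+\sigma(s,X_s,\theta_s)\,dW_s+\sum_{j}\beta_j(s,X_{s-})\,dN^j_s,\qquad X_0=x.
\tag{2.1}
$$
We are also given functions $b\in\mathbb R^d$, $\kappa\in\mathbb R^m$ and $C^A,C^P\in\mathbb R$ of $(t,x,\vartheta,a,h)$. For a predictable $A$-valued process $\alpha$, we evaluate them at $(s,X_{s-},\theta_s,\alpha_s,\eta_s)$. We write $\mathbb P^{\theta,\alpha,\eta}$ for the Girsanov transform of $\mathbb P$ under which $W$ has drift $b$ and $N^j$ has intensity $\kappa_j$.

**Assumption 2.1.** The functions $\mu,\sigma,\beta,b,\kappa,C^A,C^P$ are bounded, continuous, and Lipschitz in $(t,x,a)$ uniformly in $(\vartheta,h)$. Each $\kappa_j$ is bounded away from zero. The payoffs $F^A,F^P:\mathbb R^n\to\mathbb R$ are bounded and Lipschitz. The utility $U_A$ is an increasing concave bijection from an open interval onto $\mathbb R$.

The function
$$
g(x,y):=F^P(x)-U_A^{-1}\big(y-F^A(x)\big)
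$$
is then concave and decreasing in $y$. It is bounded and Lipschitz on each strip $\{|y|\le R\}$.

### 2.2 Contracts and efforts

For $\theta,\theta'\in\mathfrak T$ and a stopping time $\tau\le T$, set
$$
\delta(\theta,\theta'):=\inf\Big\{t:\int_0^t\mathbf 1_{\{\theta_s\ne\theta'_s\}}ds>0\Big\}\wedge T,
\qquad
\mathfrak T(\theta,\tau):=\{\theta':\delta(\theta,\theta')\ge\tau\text{ a.s.}\}.
$$

**Definition 2.2.** A family of predictable processes $(\alpha^\theta)_{\theta\in\mathfrak T}$ is *nonanticipative* if $\alpha^\theta=\alpha^{\theta'}$ holds $dt\otimes d\mathbb P$-a.e. on $[0,\delta(\theta,\theta')]$. An *effort* is such a family with values in $A$. A *contract* is a family of $\mathcal F_T$-measurable variables $(\xi^\theta)$ such that $\xi^\theta=\xi^{\theta'}$ a.s. on $\{\delta(\theta,\theta')=T\}$ and $\sup_\theta\|U_A(\xi^\theta)\|_\infty<\infty$.

These are strategies as used in differential games, see Buckdahn and Li (2008). They include Borel functionals of the observed path of $(X,W,N,\theta)$, and they avoid the aggregation of stochastic integrals. We often omit the superscript $\theta$.

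### 2.3 Bilevel optimization

Put $\zeta^\theta:=U_A(\xi^\theta)+F^A(X^\theta_T)$. The continuation values of the agent and the principal are
$$
\begin{aligned}
Y^\theta_\tau(\xi,\alpha)&:=\operatorname*{ess\,inf}_{\theta'\in\mathfrak T(\theta,\tau),\,\eta}\mathbb E^{\theta',\alpha,\eta}\Big[\zeta^{\theta'}-\int_\tau^TC^A\,ds\,\Big|\,\mathcal F_\tau\Big],\\
\Pi^\theta_\tau(\xi,\alpha)&:=\operatorname*{ess\,inf}_{\theta'\in\mathfrak T(\theta,\tau),\,\eta}\mathbb E^{\theta',\alpha,\eta}\Big[F^P(X_T^{\theta'})-\xi^{\theta'}-\int_\tau^TC^P\,ds\,\Big|\,\mathcal F_\tau\Big].
\end{aligned}
$$
At time $0$ these are constants that do not depend on $\theta$. We consider two incentive constraints.

- **(IC)** $Y_0(\xi,\alpha)\ge Y_0(\xi,\alpha')$ for every effort $\alpha'$.
- **(SIC)** $Y^\theta_\tau(\xi,\alpha)\ge Y^\theta_\tau(\xi,\alpha')$ a.s. for every $\alpha'$, $\theta$ and $\tau$.

The first-best value is
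$$
w(0,x,y):=\sup\{\Pi_0(\xi,\alpha):Y_0(\xi,\alpha)\ge y\}.
$$
Adding (IC) defines $v(0,x,y)$, which is problem (1.1). Adding (SIC) defines the sequential value $v^{\rm s}(0,x,y)$.

Starting the model at time $t$ defines these functions on $\mathcal O:=[0,T]\times\mathbb R^n\times\mathbb R$. Proofs are written for $t=0$ and apply unchanged to other starting times. Jensen's inequality gives a constant $C$ such that
$$
v^{\rm s}\le v\le w\le C-U_A^{-1}(y-C).
\tag{2.2}
$$

## 3. The agent's problem

### 3.1 Drivers

For $z\in\mathbb R^d$, $u\in\mathbb R^m$ and $c=(\vartheta,a,z,u)$, define
$$
G:=b\cdot z+\kappa\cdot u-C^A,\qquad
\underline G(t,x,c):=\min_{h}G,\qquad
G^*(t,x,\vartheta,z,u):=\max_a\underline G .
$$
Let $\Delta:=G^*-\underline G\ge0$ and $\hat A(t,x,\vartheta,z,u):=\{a:\Delta=0\}$. Fix a Borel selector $\hat a$ of $\hat A$.

**Assumption 3.1.** The map $(t,x)\mapsto\hat A(t,x,\vartheta,z,u)$ is Lipschitz for the Hausdorff distance, with constant at most $C(1+|z|+|u|)$.

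This holds if $b,\kappa,C^A$ do not depend on $(t,x)$. It also holds in the usual strictly concave case. There $A$ is convex, the three functions separate additively in $a$ and $h$, $b$ and $\kappa$ are affine in $a$, $C^A$ is uniformly convex in $a$, and the gradients in $a$ are Lipschitz in $(t,x)$.

### 3.2 Best responses

Fix a contract $\xi$ and an effort $\alpha$, and put $R:=\sup_\theta\|\zeta^\theta\|_\infty+T\|C^A\|_\infty$. The value of an agent who knows the rule $\theta$ solves the BSDE
$$
d\bar{\mathcal Y}^\theta_s=-G^*(s,X_s,\theta_s,\bar{\mathcal Z}_s,\bar{\mathcal U}_s)\,ds+\bar{\mathcal Z}_s\cdot dW_s+\bar{\mathcal U}_s\cdot dN_s,\qquad\bar{\mathcal Y}^\theta_T=\zeta^\theta .
$$
Following Soner, Touzi and Zhang (2012), we take the envelope of these solutions. We then define the *regret* $D$:
$$
\bar Y^\theta_\tau:=\operatorname*{ess\,inf}_{\theta'\in\mathfrak T(\theta,\tau)}\bar{\mathcal Y}^{\theta'}_\tau,
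\qquad D^\theta_\tau:=\bar Y^\theta_\tau-Y^\theta_\tau .
$$

**Theorem 3.2.** *Let $\theta\in\mathfrak T$ and $\eta\in\mathfrak H$, and let $\tau\le\rho$ be stopping times.*

*(i) We have $|Y^\theta|\le R$ and*
$$
Y^\theta_t=Y_0-\int_0^t\underline G(s,X_s,c_s)\,ds+\int_0^tZ_s\cdot dW_s+\int_0^tU_s\cdot dN_s+K_t ,
$$
*where $c=(\theta,\alpha,Z,U)$, $Z$ is square integrable, $|U^j|\le2R$, and $K$ is nondecreasing.*

*(ii) $\Pi^\theta_\tau\le\mathbb E^{\theta,\alpha,\eta}\big[\Pi^\theta_\rho-\int_\tau^\rho C^Pds\mid\mathcal F_\tau\big]$.*

*(iii) $D\ge0$. Moreover, (IC) holds if and only if $D_0=0$, and (SIC) holds if and only if $D\equiv0$.*

*(iv) For a constant $C$ depending only on the model,*
$$
\mathbb E^{\theta,\alpha,\eta}\Big[1\wedge\Big(D^\theta_\rho+\int_\tau^\rho\Delta(s,X_s,c_s)\,ds\Big)\Big|\,\mathcal F_\tau\Big]\le C\big(\bar{\mathcal Y}^\theta_\tau-Y^\theta_\tau\big)^{1/2}.
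$$

The proof is in Appendix A. Part (iv) forces a best response to nearly maximize the Hamiltonian, but only along scenarios that are nearly the worst for the agent.

## 4. The principal's value, Perron's method and the obstacle problem

### 4.1 The game and the equations

For a predictable $c=(\theta,\alpha,Z,U)$, we write $q_s=(s,X_s,Y_s)$, where $X$ solves (2.1) and
$$
dY_s=-\underline G(s,X_s,c_s)\,ds+Z_s\cdot dW_s+U_s\cdot dN_s .
\tag{4.1}
$$
An *anchor* from $q=(t,x,y)$ is such a control, started at $q$, for which $Z,U,Y$ are bounded and $\Delta(s,X_s,c_s)=0$ a.e. For an anchor $c$ and a Borel function $\phi$ on $\mathcal O$ that is bounded on strips, set
$$
J_c(\phi):=\inf_{\eta\in\mathfrak H,\ t\le\tau\le T}\mathbb E^{\theta,\alpha,\eta}\Big[\phi(q_\tau)-\int_t^\tau C^P\,ds\Big].
$$

Let $\Sigma$ be the $(n+1)\times d$ matrix formed by placing $\sigma$ above $z^\top$. For $\varphi\in C^2(\mathbb R^{n+2})$ and a function $\Psi$ on $\mathcal O$, define
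$$
\begin{aligned}
\mathcal L^{c,h}[\varphi,\Psi](q):={}&\partial_t\varphi+\mu\cdot\nabla_x\varphi-\underline G\,\partial_y\varphi+(\Sigma b)\cdot\nabla_{x,y}\varphi+\tfrac12\operatorname{Tr}\big(\Sigma\Sigma^\top\nabla^2_{x,y}\varphi\big)\\
&+\sum_j\kappa_j\big(\Psi(t,x+\beta_j,y+u_j)-\varphi(q)\big)-C^P ,
\end{aligned}
$$
and $\mathcal L^c:=\min_h\mathcal L^{c,h}$. The worst-case first-best operator and the best-case second-best operator are
$$
\mathcal Q^{\rm fb}:=\inf_{\vartheta}\ \sup_{a,z,u}\mathcal L^{c},
\qquad
\mathcal Q^{\rm sb}:=\sup_{\vartheta}\ \sup_{z,u}\ \sup_{a\in\hat A(t,x,\vartheta,z,u)}\mathcal L^{c}.
$$
Both contain the time derivative and may equal $+\infty$. We consider three equations, each with terminal condition $g$:
$$
\text{(F)}\ \ -\mathcal Q^{\rm fb}[\phi]=0,\qquad
\text{(E)}\ \ \max\{-\mathcal Q^{\rm sb}[\phi],\,\phi-w\}=0,\qquad
\text{(S)}\ \ -\min\{\mathcal Q^{\rm fb}[\phi],\mathcal Q^{\rm sb}[\phi]\}=0 .
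$$

**Definition 4.1.** Let $\phi:\mathcal O\to\mathbb R$ be lower semicontinuous and bounded below on each set $\{y\le R\}$, with $\phi(T,\cdot)\ge g$. It is a *supersolution* if the following holds whenever $\varphi\in C^2$ touches $\phi$ from below, locally in $\mathcal O$, at a point $q$ with $t<T$:

- for (F), $\mathcal Q^{\rm fb}[\varphi,\phi](q)\le0$;
- for (E), $\mathcal Q^{\rm sb}[\varphi,\phi](q)\le0$ or $\phi(q)\ge w(q)$;
- for (S), $\mathcal Q^{\rm sb}[\varphi,\phi](q)\le0$ or $\mathcal Q^{\rm fb}[\varphi,\phi](q)\le0$.

**Theorem 4.2.** *Let Assumptions 2.1 and 3.1 hold.*

*(i) The first-best value $w$ is the smallest supersolution of (F).*

*(ii) The value of the bilevel problem is*
$$
v(q)=\sup_{c\text{ anchor from }q}J_c(w),
$$
*and $v$ is the smallest supersolution of (E).*

*(iii) The sequential value $v^{\rm s}$ is the smallest supersolution of (S).*

*In each problem there are $\varepsilon$-optimal contracts $\xi=U_A^{-1}(Y_T-F^A(X_T))$, where $Y$ solves (4.1) and $(Z,U)$ takes finitely many values.*

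### 4.2 The upper bound

**Proposition 4.3.** *Let $Y_0(\xi,\alpha)\ge y$. Then $\Pi_0(\xi,\alpha)\le\phi(0,x,y)$ in each of the following cases:*

*(a) $\phi$ is a supersolution of (F);*

*(b) (SIC) holds and $\phi$ is a supersolution of (S);*

*(c) (IC) holds, $\phi$ is a supersolution of (E), and $w$ is a supersolution of (F).*

The proof is in Appendix B. In the spirit of viability theory, it turns the set of states visited under one fixed contract into a subsolution. This avoids any dynamic programming principle for $v$.

### 4.3 Guarantees and Perron envelopes

For the lower bound we adapt the stochastic Perron method of Bayraktar and Sîrbu (2013) and Sîrbu (2014). We use finitely many smooth patches, as in the feedbacks of Ancona and Bressan (1999).

A *rule* is a Borel map $\gamma:(t,x,\vartheta)\mapsto(a,z,u)$ whose components $(z,u)$ take finitely many values. It is *compatible at* $\vartheta$ if $\Delta(t,x,\vartheta,\gamma(t,x,\vartheta))=0$ for all $(t,x)$. The rule $\gamma_0:=(\hat a(\cdot,0,0),0,0)$ is compatible at every $\vartheta$.

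Choose a smooth nonincreasing $\chi\le\inf_xg(x,\cdot)$. Put $C_0:=\|C^A\|_\infty+\|C^P\|_\infty$ and
$$
\varphi_0(q):=\chi\big(y+C_0(T-t)\big)-C_0(T-t).
$$
If $z=u=0$, then $|\underline G|\le C_0$, and hence $\mathcal L^c[\varphi_0,\varphi_0]\ge0$.

**Definition 4.4.** Let $\phi=\max(\varphi_0,\dots,\varphi_I)$ with $\varphi_i\in C^2$ and $\phi(T,\cdot)\le g$. Suppose that each $i\ge1$ comes with a rule $\gamma_i$ and a bounded open ball $B_i\supset\{q\in\mathcal O:\varphi_i=\phi\}$. Consider the condition
$$
\mathcal L^{(\vartheta,\gamma_i(t,x,\vartheta))}[\varphi_i,\phi](q)\ge0\qquad\text{for all }q\in B_i\cap\mathcal O .
\tag{4.2}
$$
We call $\phi$ a *guarantee*

- *of type F* if (4.2) holds for all $i$ and $\vartheta$;
- *of type S* if, in addition, each $\gamma_i$ is compatible at some $\vartheta_i$;
- *of type E* if, for each $i$, (4.2) holds at some $\vartheta_i$ where $\gamma_i$ is compatible, and $\phi$ lies below a guarantee of type F.

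For $i=0$ we take $B_0=\mathbb R^{n+2}$, the rule $\gamma_0$ and any $\vartheta_0$. Then (4.2) is automatic.

**Proposition 4.5.**

*(a) Guarantees of type F lie below $w$. Those of type S lie below $v^{\rm s}$.*

*(b) If $c$ is an anchor from $q$ and $\phi$ has type F, then $J_c(\phi)\le v(q)$.*

*(c) If $\phi$ has type E, then $\phi(q)\le J_c(\phi)$ for some anchor $c$ from $q$.*

*(d) If guarantees $\phi_k$ increase pointwise to $w$, then $J_c(\phi_k)\uparrow J_c(w)$ for every anchor $c$.*

Let $\bar\phi_F,\bar\phi_S,\bar\phi_E$ be the suprema of the guarantees of each type. They are finite by (a) and (2.2).

**Proposition 4.6.** *Each envelope is an increasing limit of guarantees of its type. The functions $\bar\phi_F$ and $\bar\phi_S$ are supersolutions of (F) and (S). If $\bar\phi_F=w$, then $\bar\phi_E$ is a supersolution of (E).*

Both propositions are proved in Appendix C.

### 4.4 Identification

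*Proof of Theorem 4.2.* By Propositions 4.5(a) and 4.3(a), $\bar\phi_F\le w\le\phi$ for every supersolution $\phi$ of (F). Since $\bar\phi_F$ is itself a supersolution, $w=\bar\phi_F$ and (i) follows. The same argument gives (iii).

Let $V(q):=\sup_cJ_c(w)$. Guarantees of type E lie below $w$, so Proposition 4.5(c) gives $\bar\phi_E\le V$. Parts (b) and (d) give $V\le v$. By Proposition 4.3(c), $v$ lies below every supersolution of (E), and $\bar\phi_E$ is one. Hence $\bar\phi_E=V=v$.

The contracts built from guarantees in Appendix C have the stated form. ∎

**Remark 4.7.** The favorable tie-breaking in (1.1) is essential. Away from the anchor, the agent may forgo gains in scenarios that his criterion ignores. To exclude this behavior one must change his criterion or the selection rule. Section 5.2 shows that requiring optimality after every history is not enough.

## 5. Applications in cyber risk management

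In Sections 5.1 and 5.2, $\Theta=[\underline\vartheta,\bar\vartheta]$ with $0<\underline\vartheta<\bar\vartheta$.

### 5.1 An attacker who blurs the audit

Write $W=(W',W'')$ with $W''$ scalar. Suppose that
$$
\sigma=(\sigma'(t,x),0),\qquad b=\big(b'(t,x,a,h),\ b''(t,x,a)/\vartheta\big),
$$
and that no other coefficient depends on $\vartheta$. The state $X$ may describe contagion in a network and the resulting losses. The holding company also sees the audit signal $\int\theta\,dW''$. Its drift $b''$ reflects the subsidiary's effort, and its noise level is set by the attacker.

**Corollary 5.1.** *The values $w$, $v$ and $v^{\rm s}$ equal those of the model in which the noise is known to be at its lowest level $\underline\vartheta$.*

*Proof.* Write $z=(z',z'')$. The two terms of $\mathcal L^c$ containing $b''z''/\vartheta$ cancel. Thus $(\vartheta,z'')$ enters $\mathcal L^c$ only through $\frac12|z''|^2\partial_{yy}\varphi$, and enters $\hat A$ only through $z''/\vartheta$. In particular, $\mathcal Q^{\rm fb}$ is the same in both models.

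If $\partial_{yy}\varphi>0$, then $\mathcal Q^{\rm sb}=+\infty$ in both. Otherwise, replacing $(\vartheta,z'')$ by $(\underline\vartheta,z''\underline\vartheta/\vartheta)$ preserves $\hat A$ and does not decrease $\mathcal L^c$. So $\mathcal Q^{\rm sb}$ is also the same, and Theorem 4.2 applies. ∎

### 5.2 A closed form, and the failure of the HJBI equation

Take $n=d=1$, no accidents, a risk-neutral subsidiary and $F^A=F^P=0$. Let $A=[0,1]$ and $H=[-\bar h,\bar h]$, with $0<2\bar h\underline\vartheta<1$. Set
$$
\mu=0,\qquad\sigma=\vartheta,\qquad b=a/\vartheta+h,\qquad C^A=a^2/2,\qquad C^P=L(t,\vartheta)-a .
$$
The loss rate $L$ is Lipschitz, and nondecreasing in $\vartheta$. The signal $X$ has drift $a+\vartheta h$. The set $\hat A$ consists of one point, the projection of $z/\vartheta$ on $[0,1]$. Define
$$
\lambda^{\rm fb}(t):=\tfrac12-L(t,\bar\vartheta),\qquad
\lambda_\vartheta(t):=\tfrac12(1-2\bar h\vartheta)_+^2-L(t,\vartheta).
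$$

**Proposition 5.2.** *In this model,*
$$
w=-y+\int_t^T\lambda^{\rm fb},\qquad
v=-y+\min_{t\le r\le T}\Big(\int_t^r\lambda_{\underline\vartheta}+\int_r^T\lambda^{\rm fb}\Big),\qquad
v^{\rm s}=-y+\int_t^T\lambda_{\underline\vartheta}\wedge\lambda^{\rm fb}.
$$
*The HJBI equation of Mastrolia and Yan (2025, Section 4.1) has the classical solution $-y+\int_t^T\lambda_{\bar\vartheta}$. This is strictly smaller than $v^{\rm s}$ for $t<T$.*

*Proof.* For $\phi=-y+\Lambda(t)$,
$$
\mathcal L^c[\phi,\phi]=\Lambda'+a-\tfrac12a^2-2\bar h|z|-L(t,\vartheta).
$$
The smallest $|z|$ that induces $a$ is $\vartheta a$. Hence $\mathcal Q^{\rm fb}=\Lambda'+\lambda^{\rm fb}$ and $\mathcal Q^{\rm sb}=\Lambda'+\lambda_{\underline\vartheta}$. On the open set where the second formula lies below the first, its time derivative is $-\lambda_{\underline\vartheta}$. So the three formulas are supersolutions and bound the values from above.

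For the converse, let $a_*:=1-2\bar h\underline\vartheta$. Let $I$ be one of the processes $0$, $\mathbf 1_{\{s\le\delta(\theta,\underline\vartheta)\}}$ and $\mathbf 1_{\{\theta_s=\underline\vartheta\}}$. Offer
$$
\xi=y+\int_0^TI_s\Big(a_*\,dX_s-\big(\tfrac12a_*^2-\bar h\underline\vartheta a_*\big)ds\Big)+\frac12\int_0^T(1-I_s)\,ds,
\qquad\alpha=a_*I+1-I .
\tag{5.1}
$$
On $\{I=1\}$, effort $a$ earns the agent the expected net rate
$$
-\tfrac12(a-a_*)^2+a_*\underline\vartheta(h+\bar h).
$$
On $\{I=0\}$, obedience earns rate $0$. Obedience therefore secures $y$. For the last two choices of $I$, no effort does better against $(\theta,\eta)\equiv(\underline\vartheta,-\bar h)$, so (IC) holds. For the third choice this argument applies after every history, which gives (SIC).

The principal's expected rate is at least $\lambda_{\underline\vartheta}$ on $\{I=1\}$ and at least $\lambda^{\rm fb}$ on $\{I=0\}$. This gives the three lower bounds. To make the contract bounded, freeze the payment and recommend $a=0$ once the accrued payment reaches $\pm M$. The constraints are preserved, and the loss vanishes uniformly as $M\to\infty$.

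Finally, the operator of Mastrolia and Yan, applied to $-y+\Lambda(t)$, equals
$$
\sup_{z,\Gamma}\ \inf_\vartheta\Big\{a-\tfrac12a^2-2\bar h\vartheta|z|-L(t,\vartheta)-\dot K\Big\}.
$$
Here $z$ is the sensitivity to $X$ and $a$ is its projection on $[0,1]$. The term $\dot K\ge0$ is the excess of $\frac12\vartheta^2\Gamma-\bar h\vartheta|z|$ over its minimum on $\Theta$. Taking $\vartheta=\bar\vartheta$ bounds the expression by $\lambda_{\bar\vartheta}$. Equality holds for $\Gamma=0$ and $z=(1-2\bar h\bar\vartheta)_+$. Our assumptions give $\lambda_{\bar\vartheta}<\lambda_{\underline\vartheta}\wedge\lambda^{\rm fb}$. ∎

For example, take $\Theta=[1,2]$, $\bar h=1/4$ and $L=\vartheta/2$. The HJBI equation prescribes no effort and gives $-y-T$. The true value is the first best, $-y-T/2$.

With the second choice of $I$, (5.1) is a Borel functional of the path of $X$. Its analysis uses only the drift and quadratic variation of $X$. The gap is therefore also present in the quasi-sure formulations of the earlier papers.

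### 5.3 Two variants

**Remark 5.3 (Exponential utilities).** Consider the model of Mastrolia and Possamaï (2018) with a common volatility interval $[\underline\vartheta,\bar\vartheta]$, cost $a^2/2$ on $[0,1]$, and risk aversions $R_A,R_P$. Put
$$
e_\vartheta(a,z):=a-\tfrac12a^2-\tfrac12\vartheta^2\big(R_Az^2+R_P(1-z)^2\big),\qquad z_0:=\frac{R_P}{R_A+R_P},
$$
and let $z_*$ maximize $e_{\underline\vartheta}(z,z)$. Use $(\alpha,Z)=(z_*,z_*)$ until $\delta(\theta,\underline\vartheta)$ and $(1,z_0)$ afterwards, and pay
$$
\xi=y+\int_0^TZ\,(dX-\alpha\,ds)+\frac12\int_0^T\alpha^2ds+\frac{R_A}2\int_0^TZ^2\,d\langle X\rangle .
$$
Obedience has certainty equivalent $y$ under every prior, and no effort gives more under $\underline\vartheta$. The principal's certainty equivalent is at least $-y+T\min\{e_{\underline\vartheta}(z_*,z_*),e_{\bar\vartheta}(1,z_0)\}$. This strictly exceeds $-y+T\max_ze_{\bar\vartheta}(z,z)$, the Holmström–Milgrom value at the worst volatility.

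**Remark 5.4 (Different beliefs).** Suppose that the agent considers possible a regime $\vartheta_0$ that the principal excludes. Then $v=w$. Indeed, take any pair with $Y_0\ge y$. The event $\{\delta(\theta,\vartheta_0)>0\}$ has probability $0$ or $1$. When it has probability $1$, replace the pair by the one generated from $y$ by the rule $\gamma_0$. The principal's value is unchanged, obedience secures $y$, and no effort gives more against $\vartheta_0$.

## Appendix A. Proof of Theorem 3.2

**Step 1. Lower envelopes of BSDEs.** Consider three families of terminal conditions and drivers, indexed by $\theta$:
$$
(\zeta,\ \underline G),\qquad(\zeta,\ G^*),\qquad\Big(g(X_T,\zeta),\ \min_h\{b\cdot z+\kappa\cdot u-C^P\}\Big).
$$
The first and third drivers are evaluated at $a=\alpha^\theta_s$. Each driver $f$ is nonanticipative, Lipschitz in $(z,u)$ and bounded at the origin. It increases in $u_j$ with slope at least $\inf\kappa_j>0$. By Quenez and Sulem (2013), the equation
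$$
d\mathcal Y=-f\,ds+\mathcal Z\cdot dW+\mathcal U\cdot dN
$$
is well posed and satisfies comparison. Its solutions $\mathcal Y^\theta$ are therefore uniformly bounded, by $R$ in the first two cases.

Let $\mathcal E^\theta_{\tau,\rho}$ be the solution operator on $[\tau,\rho]$. In the first and third cases, Girsanov's theorem and a measurable choice of the minimizing $h$ give
$$
\mathcal E^\theta_{\tau,\rho}[\,\cdot\,]=\operatorname*{ess\,inf}_\eta\mathbb E^{\theta,\alpha,\eta}\Big[\,\cdot-\int_\tau^\rho C^i\,ds\,\Big|\,\mathcal F_\tau\Big],\qquad i=A,P .
$$
The three envelopes $V^\theta_\tau:=\operatorname{ess\,inf}_{\theta'\in\mathfrak T(\theta,\tau)}\mathcal Y^{\theta'}_\tau$ are thus $Y$, $\bar Y$ and $\Pi$.

Two elements of $\mathfrak T(\theta,\tau)$ can be pasted along an event of $\mathcal F_\tau$. By Definition 2.2 and uniqueness, the values $\mathcal Y_\tau$ paste in the same way. Hence the family under the essential infimum is directed downward, and $V^\theta_\tau=V^\theta_{\tau'}$ on $\{\tau=\tau'\}$.

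Choose $\theta_k\in\mathfrak T(\theta,\rho)$ with $\mathcal Y^{\theta_k}_\rho\downarrow V^\theta_\rho$. For $\tau\le\rho$,
$$
V^\theta_\tau\le\mathcal Y^{\theta_k}_\tau=\mathcal E^\theta_{\tau,\rho}[\mathcal Y^{\theta_k}_\rho]\longrightarrow\mathcal E^\theta_{\tau,\rho}[V^\theta_\rho].
\tag{A.1}
$$
For $V=\Pi$, this proves (ii).

**Step 2. Decomposition.** Let $V$ be $Y$ or $\bar Y$. Since $|\mathcal U^j|\le2R$, we have $f\le C(1+|\mathcal Z|)$. The $\mathbb P$-drift of $e^{\mathcal Y}$ is
$$
e^{\mathcal Y}\Big(-f+\tfrac12|\mathcal Z|^2+\sum_j(e^{\mathcal U^j}-1)\Big)\ge-C .
$$
The limit used in (A.1) now shows that $(e^{V^\theta_\tau}+C\tau)_\tau$ is a $\mathbb P$-submartingale system. Every such system is given by an optional process (Dellacherie and Lenglart, 1982, Theorem 15). So $V^\theta$ is a bounded optional process, and by (A.1) it is a strong $\mathcal E^\theta$-submartingale.

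By Grigorova et al. (2017, Theorem 5.2), any such process has the form
$$
V_t=V_0-\int_0^tf(s,Z_s,U_s)\,ds+\int_0^tZ\cdot dW+\int_0^tU\cdot dN+K'_t+K''_{t-}.
$$
Here $Z,U$ are square integrable, $K',K''$ are adapted, right-continuous and nondecreasing, and $K'$ is predictable. At a jump time of $N^j$ the process $K'$ does not jump, so $U^j_s=V_s-V_{s-}$. Hence $|U^j|\le2R$ a.e. This proves (i).

**Step 3. Minimax.** Let $\delta=\delta(\theta,\theta')$. The processes $\bar Y^\theta$ and $\bar Y^{\theta'}$ agree at all stopping times $\tau\le\delta$, and hence on $[0,\delta]$. The difference of their martingale parts, stopped at $\delta$, is then predictable and of finite variation, so it vanishes.

The integrands $(\bar Z,\bar U)$ of $\bar Y$ are therefore nonanticipative, and
$$
\alpha^*_s:=\hat a(s,X_{s-},\theta_s,\bar Z_s,\bar U_s)
$$
is an effort. Under each $\mathbb P^{\theta,\alpha^*,\eta}$, the process $\bar Y^\theta-\int C^Ads$ is a strong submartingale. Hence $Y(\xi,\alpha^*)\ge\bar Y$. Comparison gives $Y(\xi,\alpha')\le\bar Y$ for every effort $\alpha'$. This proves (iii).

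**Step 4. The regret estimate.** Fix $\theta$, and let $(Z,U)$ be as in (i). Put $\alpha'_s:=\hat a(s,X_{s-},\theta_s,Z_s,U_s)$. Let $\eta'_s$ minimize $G$ at $(\alpha'_s,\bar{\mathcal Z}_s,\bar{\mathcal U}_s)$.

Under $\mathbb Q:=\mathbb P^{\theta,\alpha',\eta'}$, the drift of $\bar{\mathcal Y}^\theta$ is at most $C^A$. The drift of $Y^\theta-K$ is at least $C^A+\Delta$. Since $\bar{\mathcal Y}^\theta-Y^\theta\ge D^\theta$,
$$
\mathbb E^{\mathbb Q}\Big[D^\theta_\rho+\int_\tau^\rho\Delta\,ds\,\Big|\,\mathcal F_\tau\Big]\le\bar{\mathcal Y}^\theta_\tau-Y^\theta_\tau .
$$
By Assumption 2.1, the conditional density of $\mathbb P^{\theta,\alpha,\eta}$ with respect to $\mathbb Q$ has uniformly bounded conditional second moment. The Cauchy–Schwarz inequality and $(1\wedge r)^2\le r$ give (iv). ∎

## Appendix B. Proof of Proposition 4.3

We use the following form of Itô's formula. Let $q_s$ solve (2.1) and (4.1), and suppose that $N$ has no jump in $(\tau,\rho)$. Put $\Xi:=\Psi(q_\rho)$ if $\rho>\tau$ and $N$ jumps at $\rho$, and $\Xi:=\varphi(q_\rho)$ otherwise. Then, under $\mathbb P^{\theta,\alpha,\eta}$,
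$$
\mathbb E\Big[\Xi-\int_\tau^\rho C^Pds\,\Big|\,\mathcal F_\tau\Big]=\varphi(q_\tau)+\mathbb E\Big[\int_\tau^\rho\mathcal L^{c_s,\eta_s}[\varphi,\Psi](q_{s-})\,ds\,\Big|\,\mathcal F_\tau\Big].
\tag{B.1}
$$
In each use, $\Psi$, $\varphi$ and the derivatives of $\varphi$ are bounded at the points where they are evaluated.

**Step 1. The visited set.** Fix $(\xi,\alpha)$. Let $\mathcal S$ be the closure of the union, over all $\theta$ and $\tau$, of the supports of the laws of
$$
(\tau,X^\theta_\tau,Y^\theta_\tau,\Pi^\theta_\tau,D^\theta_\tau).
$$
For $r\in[0,\infty]$, and with $\max\emptyset=-\infty$, set
$$
\psi_r(t,x,y):=\max\{p:(t,x,y',p,r')\in\mathcal S,\ y'\ge y,\ r'\le r\}.
$$
The last three coordinates are bounded on $\mathcal S$. Hence $\psi_r$ is bounded above and jointly upper semicontinuous in $(r,q)$. The set $\{\psi_r>-\infty\}$ is closed and contained in $\{y\le R\}$.

We have $\Pi_0\le\psi_\infty(0,x,y)$. By Theorem 3.2(iii), (IC) gives $\Pi_0\le\psi_0(0,x,y)$, and (SIC) gives $\psi_0=\psi_\infty$.

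Under any $\mathbb P^{\theta,\alpha,\eta}$ we have $Y_\tau\le\mathbb E[\zeta\mid\mathcal F_\tau]+C(T-\tau)$. Jensen's inequality and the properties of $g$ then yield
$$
\Pi_\tau\le\mathbb E[g(X_T,\zeta)\mid\mathcal F_\tau]+C(T-\tau)\le g(X_\tau,Y_\tau)+C\sqrt{T-\tau}.
$$
Thus $\psi_0(T,\cdot)\le\psi_\infty(T,\cdot)\le g$.

**Step 2. Subsolution properties.** In the rest of this appendix, controls $c$ satisfy $|u_j|\le2R$. Let $\varphi$ touch $\psi$ from above at $\bar q=(\bar t,\bar x,\bar y)$, with $\bar t<T$ and $\partial_{yy}\varphi(\bar q)<0$. We claim the following.

- **(fb)** If $\psi=\psi_\infty$, then for every $\vartheta$ some $(a,z,u)$ satisfies $\mathcal L^c[\varphi,\psi](\bar q)\ge0$.
- **(sb)** If $\psi=\psi_0$, then some $c$ with $\Delta(\bar t,\bar x,c)=0$ satisfies $\mathcal L^c[\varphi,\psi](\bar q)\ge0$.

Adding $|q-\bar q|^4$ to $\varphi$ makes the contact strict. Suppose that (sb) fails.

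*a. Localization.* For $0<r\le1$, let $\Psi_r:=r+\max\{\psi_r,-1/r\}$. Near $\bar q$, uniformly in $r$ and $c$,
$$
\mathcal L^c[\varphi,\Psi_r]\le C-|z|^2/C .
\tag{B.2}
$$
Let $B$ be the closed ball of radius $r$ about $\bar q$. For small $r$, we have $\mathcal L^c[\varphi,\Psi_r](q)\le0$ whenever $q\in B\cap\mathcal O$ and $\Delta(t,x,c)\le r$. Otherwise, (B.2) would give a convergent sequence of violating controls as $r\to0$. By joint upper semicontinuity, its limit would satisfy (sb).

Fix such an $r$, small enough that $B\subset\{t<T\}$ and the contact is strict on $B$. Together with (B.2), this gives
$$
\mathcal L^c[\varphi,\Psi_r]\le C(1\wedge\Delta)\qquad\text{on }B\cap\mathcal O,\text{ for all }c .
\tag{B.3}
$$
By strictness and joint upper semicontinuity, there is $r_0\in(0,r]$ such that $\psi_{r_0}\le\varphi-r_0$ on $\partial B\cap\mathcal O$.

*b. The adversary's move.* The set $\mathcal S$ contains a point $(\bar t,\bar x,y',\varphi(\bar q),0)$ with $y'\ge\bar y$. Let $\varepsilon>0$ be small. There are $\theta$, $\tau$ and an event $E\in\mathcal F_\tau$ of positive probability on which $(\tau,X_\tau,Y_\tau,\Pi_\tau,D_\tau)$ is within $\varepsilon$ of this point.

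Changing $\theta$ after $\tau$ does not alter this vector. By the definition of $\bar Y$, we may therefore shrink $E$ and assume that
$$
\bar{\mathcal Y}^\theta_\tau-Y^\theta_\tau\le2\varepsilon\qquad\text{on }E .
$$
We now work on $E$. Start $q_s$ from $(\tau,X_\tau,\bar y-\varepsilon)$, with the control $c$ of Theorem 3.2(i). Since $K$ is nondecreasing, the last coordinate of $q_s$ stays below $Y^\theta_s$.

Let $\rho$ be the first time after $\tau$ at which $N$ jumps or $q_s$ reaches $\partial B$. Then $\rho<T$. Let $\eta_s$ attain the minimum in $\mathcal L^{c_s}[\varphi,\Psi_r](q_{s-})$.

*c. The contradiction.* Put $\Upsilon:=1\wedge(D_\rho+\int_\tau^\rho\Delta\,ds)$. Theorem 3.2(iv) gives $\mathbb E[\Upsilon\mid\mathcal F_\tau]\le C\sqrt\varepsilon$.

Define $\Xi$ as in (B.1), with $\Psi=\Psi_r$. On $\{D_\rho\le r_0\}$ we have $\Pi_\rho\le\psi_{r_0}(q_\rho)\le\Xi-r_0$, whether or not $N$ jumps at $\rho$. Since $\Pi$ and $\Xi$ are bounded, it follows that $\Pi_\rho\le\Xi-r_0+C\Upsilon$. Theorem 3.2(ii), (B.1) and (B.3) give
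$$
\varphi(\bar q)-\varepsilon\le\Pi_\tau\le\varphi(q_\tau)-r_0+C\sqrt\varepsilon .
$$
Here $|q_\tau-\bar q|\le2\varepsilon$, and $C$ does not depend on $\varepsilon$. This is impossible for small $\varepsilon$, so (sb) holds.

If (fb) fails at some $\vartheta$, repeat the argument with $\psi_\infty$ in place of every $\psi_r$. Part a gives $\mathcal L^c[\varphi,\Psi_r]\le0$ on $B\cap\mathcal O$ for all controls with this $\vartheta$. In part b, set $\theta=\vartheta$ after $\tau$. Part c then applies with $\Upsilon=0$.

**Step 3. Comparison.** We show that $\psi\le\phi$, where $\psi=\psi_\infty$ in cases (a) and (b), and $\psi=\psi_0$ in case (c). In case (b), $\psi$ satisfies both (fb) and (sb). In case (c), we may use $\psi_0\le\psi_\infty\le w$, which is case (a) applied to $w$.

*a. Limiting jets.* Properties (fb) and (sb) extend to limiting superjets whose $yy$ entry is negative. Indeed, a bound of the form (B.2) keeps $z$ bounded, and $\psi$ is upper semicontinuous.

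The supersolution conditions extend to limiting subjets by lower semicontinuity of $\phi$, compactness of $\Theta$ and Assumption 3.1. In case (c) we also use that $w$ is lower semicontinuous.

*b. A penalty.* On $\{y\le R\}$, the function
$$
\Phi(q):=\lambda(T-t)+\sqrt{1+|x|^2}+(R-y)+(e^R-e^y)
$$
is nonnegative and coercive. It is concave and decreasing in $y$, and
$$
-\underline G+b\cdot z+\kappa\cdot u=G-\underline G+C^A\ge-\|C^A\|_\infty .
$$
Bound the jumps in $y$ by tangents. For $\lambda$ large and all $c,h$, this gives
$$
\mathcal L^{c,h}[\Phi,\Phi]+C^P\le-1-\tfrac12e^y|z|^2\qquad\text{on }\{y\le R\}.
\tag{B.4}
$$

*c. Doubling of variables.* Suppose that $\psi>\phi$ somewhere. For small $\varepsilon>0$, the function $\tilde\psi:=\psi-\varepsilon\Phi$ satisfies $\max(\tilde\psi-\phi)>0$. Let $(q_k,q_k')$ maximize
$$
\tilde\psi(q)-\phi(q')-\tfrac k2|q-q'|^2\qquad\text{over }\{\psi>-\infty\}\times\{y'\le R+1\}.
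$$
Along a subsequence, both points tend to a maximizer $\bar q$ of $\tilde\psi-\phi$. Moreover, $k|q_k-q_k'|^2\to0$, $\tilde\psi(q_k)\to\tilde\psi(\bar q)$ and $\phi(q'_k)\to\phi(\bar q)$. The terminal inequalities give $\bar t<T$. In case (c), $\phi(\bar q)<\psi(\bar q)\le w(\bar q)$, so $\phi(q_k')<w(q_k')$ for large $k$.

Put $p_k=k(q_k-q_k')$. By Crandall, Ishii and Lions (1992, Theorem 3.2), there are a limiting superjet $(p_k,M_k)$ of $\tilde\psi$ at $q_k$ and a limiting subjet $(p_k,M_k')$ of $\phi$ at $q_k'$ such that
$$
e^\top M_ke-e'^\top M_k'e'\le3k|e-e'|^2\qquad\text{for all vectors }e,e' .
$$
At the subjet, one of $\mathcal Q^{\rm fb}$ and $\mathcal Q^{\rm sb}$ is nonpositive. Letting $|z|\to\infty$ shows that $(M'_k)_{yy}\le0$, and so $(M_k)_{yy}\le0$. Since $\partial_{yy}\Phi<0$, Step 2 applies to the corresponding jet of $\psi=\tilde\psi+\varepsilon\Phi$.

We now choose controls $c_k$ at $q_k$ and $c_k'$ at $q_k'$.

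- If $\mathcal Q^{\rm fb}\le0$, take a $\vartheta$ attaining the infimum, which exists by lower semicontinuity. Let $c_k=c_k'$ be given by (fb).
- If $\mathcal Q^{\rm sb}\le0$, take $c_k$ from (sb). Obtain $c_k'$ by replacing its action $a_k$ with a nearest maximizer $a_k'$ at $q_k'$.

We use the first choice in case (a), the second in case (c), and whichever is available in case (b). By Assumption 3.1, $\operatorname{dist}(a_k,a_k')\le C(1+|z_k|)|q_k-q_k'|$.

Let $h_k$ attain the minimum in $\mathcal L^{c'_k}$ at the subjet, and subtract the two inequalities at $h_k$. The matrices $\Sigma$ at the two points have the same last row, so the second-order terms contribute at most $Ck|q_k-q_k'|^2$. The Lipschitz bounds and (B.4) give
$$
0\le-\varepsilon\big(1+\tfrac12e^{y_k}|z_k|^2\big)+C(1+|z_k|^2)\big(k|q_k-q_k'|^2+|q_k-q_k'|\big)+I_k ,
\tag{B.5}
$$
where
$$
I_k:=\sum_j\Big(\kappa_{k,j}\big[\tilde\psi(q_{k,j})-\tilde\psi(q_k)\big]-\kappa'_{k,j}\big[\phi(q'_{k,j})-\phi(q_k')\big]\Big).
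$$
Here $\kappa_{k,j},\kappa'_{k,j}$ are the intensities at the two points, and $q_{k,j},q'_{k,j}$ are the positions after a jump of type $j$.

The sequence $I_k$ is bounded above, so (B.5) forces $z_k$ to be bounded. Along a further subsequence, $h_k$ converges and $c_k,c_k'$ have a common limit. The intensities and post-jump positions then have common limits $\bar\kappa_j$ and $\bar q_j$. By semicontinuity,
$$
\limsup_kI_k\le\sum_j\bar\kappa_j\big[(\tilde\psi-\phi)(\bar q_j)-(\tilde\psi-\phi)(\bar q)\big]\le0 .
$$
Now (B.5) gives $0\le-\varepsilon$, a contradiction. Hence $\psi\le\phi$, and Step 1 completes the proof. ∎

## Appendix C. Proofs of Propositions 4.5 and 4.6

### C.1 Proof of Proposition 4.5

**Step 1. Running a guarantee.** Fix a guarantee $\phi$, a control $\theta$, a stopping time $\tau_0$ and a bounded initial value $Y_{\tau_0}$. At time $\tau_k$, select the least $i$ with $\varphi_i(q_{\tau_k})=\phi(q_{\tau_k})$. Use
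$$
(\alpha_s,Z_s,U_s)=\gamma_i(s,X_{s-},\theta_s)
$$
in (4.1) on $(\tau_k,\tau_{k+1}]$. Here $\tau_{k+1}$ is the earliest of the next jump of $N$, the exit from $B_i$, and $T$.

Each exit requires $q$ to move by at least the distance from $\{\varphi_i=\phi\}\cap\mathcal O$ to the complement of $B_i$, which is positive. All integrands are bounded, so $q$ has left limits, and $N$ has finitely many jumps. The procedure therefore reaches $T$ in finitely many steps.

The process $Y$ is bounded uniformly in $\theta$. Indeed, its jumps are bounded, and $Z=U=0$ outside the bounded balls. By locality of stochastic integrals, the construction is nonanticipative.

Suppose that (4.2) holds at $\vartheta=\theta_s$ whenever patch $i$ is in use. Apply (B.1) on each step with $(\varphi,\Psi)=(\varphi_i,\phi)$, and use $\varphi_i\le\phi$. Summing and using bounded convergence gives, for all $\eta$ and all $\tau\ge\tau_0$,
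$$
\phi(q_{\tau_0})\le\mathbb E^{\theta,\alpha,\eta}\Big[\phi(q_\tau)-\int_{\tau_0}^\tau C^Pds\,\Big|\,\mathcal F_{\tau_0}\Big].
\tag{C.1}
$$
For types S and E, we can also *steer* $\theta$ after any stopping time. This means setting it equal to $\vartheta_i$ while patch $i$ is in use. The same recursion defines the steered control, and $\Delta=0$ along it.

**Step 2. Parts (a) and (c).** Let $\phi$ have type F. Run it from $(0,x,y)$ and put $\xi:=U_A^{-1}(Y_T-F^A(X_T))$. For every $\theta$, the process $Y$ solves the BSDE with driver $\underline G$. Being nonanticipative, it is the agent's continuation value, and $Y_0(\xi,\alpha)=y$. By (C.1) and $\phi(T,\cdot)\le g$, we get $\Pi_0\ge\phi(0,x,y)$.

Now let $\phi$ have type S. Given $\theta$ and $\tau$, let $\theta'$ be $\theta$ steered after $\tau$. Along $\theta'$, the process $Y$ solves the BSDE with driver $G^*$ on $[\tau,T]$. Hence
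$$
\bar Y^\theta_\tau\le\bar{\mathcal Y}^{\theta'}_\tau=Y^\theta_\tau ,
$$
and (SIC) holds. This proves (a).

If $\phi$ has type E, steering from the initial time produces an anchor. Inequality (C.1) is then (c).

**Step 3. Part (b).** Let $c=(\theta^*,\alpha^*,Z^*,U^*)$. Given $\theta$, use $(\alpha^*,Z^*,U^*)$ up to $\delta:=\delta(\theta,\theta^*)$, and run $\phi$ from $\delta$ on. For any $\theta'$, the times $\delta(\theta,\theta^*)$ and $\delta(\theta',\theta^*)$ have the same minimum with $\delta(\theta,\theta')$. So the construction is nonanticipative.

As in Step 2, it defines a pair $(\xi,\alpha)$ with $Y_0=y$. Along $\theta^*$ we have $\Delta=0$, so $\bar Y_0\le\bar{\mathcal Y}^{\theta^*}_0=y$ and (IC) holds.

The measures $\mathbb P^{\theta,\alpha,\eta}$ and $\mathbb P^{\theta^*,\alpha^*,\eta}$ agree on $\mathcal F_\delta$. By (C.1), the principal's expected payoff against $(\theta,\eta)$ is at least
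$$
\mathbb E^{\theta^*,\alpha^*,\eta}\Big[\phi(q_\delta)-\int_0^\delta C^Pds\Big]\ge J_c(\phi).
$$

**Step 4. Part (d).** Along the anchor, write $\mathcal E_\tau[\,\cdot\,]:=\inf_\eta\mathbb E^{\theta,\alpha,\eta}[\,\cdot-\int_0^\tau C^Pds]$. The densities are bounded in $L^2$. So this functional is continuous under bounded a.s. convergence of $\tau$ and of its argument.

Let $P^j$ be the value process of the stopping problem $J_c(\phi_j)$. By Quenez and Sulem (2014), it is the càdlàg solution of the reflected BSDE with upper obstacle $\phi_j(q_s)$, and it increases with $j$. The obstacle has no predictable jumps, so the reflection is continuous. Hence $J_c(\phi_j)=\mathcal E_\tau[P^j_\tau]$ for every $\tau$ no later than the first contact with the obstacle.

For $j\ge k$, set
$$
\tau_{j,k}:=\inf\{s:P^j_s\ge\phi_k(q_s)\}.
$$
This time is no later than the first contact, so $J_c(\phi_j)\ge\mathcal E_{\tau_{j,k}}[\phi_k(q_{\tau_{j,k}})]$. As $j\to\infty$, $\tau_{j,k}$ decreases to a stopping time $\tau_k$. The times $\tau_k$ increase to a stopping time $\tau^*$. Right continuity of $q$ gives, for $i\le k$,
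$$
\lim_jJ_c(\phi_j)\ge\mathcal E_{\tau_k}[\phi_i(q_{\tau_k})].
$$
Let $k\to\infty$, using quasi-left continuity of $q$, and then let $i\to\infty$. We obtain
$$
\lim_jJ_c(\phi_j)\ge\mathcal E_{\tau^*}[w(q_{\tau^*})]\ge J_c(w).
$$
The reverse inequality is immediate. ∎

### C.2 Proof of Proposition 4.6

**Step 1. Two operations.** The function $\varphi_0$ is a guarantee of each type. Each type is stable under finite maxima, because contact sets shrink and (4.2) is monotone in $\phi$. By the Lindelöf property, each envelope $\bar\phi$ is an increasing limit of guarantees $\phi_k$. In particular, it is lower semicontinuous and lies above $\varphi_0$.

Suppose that a $C^2$ function is strictly below a guarantee on $\partial B\cap\mathcal O$, for an open ball $B$. Interpolating with $\varphi_0-1$ just outside $B$ makes it strictly below that guarantee on all of $\mathcal O\setminus B$. We call this *cutting it off*.

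**Step 2. The interior inequality.** Let $\varphi$ touch $\bar\phi$ strictly from below at $\bar q$, with $\bar t<T$. Suppose that the supersolution condition fails. We first construct a rule.

*Type F.* For each $\vartheta$, some $(a,z,u)$ satisfies $\mathcal L^c[\varphi,\bar\phi](\bar q)>0$. Only finitely many values of $\bar\phi$ enter, so the same holds with $\phi_k$ for large $k$. By continuity, it holds near $(\vartheta,\bar q)$. A finite cover of $\Theta$ yields a rule $\gamma$ for which the inequality holds with a uniform margin, for all $\vartheta$ and all $q$ near $\bar q$.

*Type E.* Some $\bar c=(\bar\vartheta,\bar a,\bar z,\bar u)$ with $\Delta(\bar t,\bar x,\bar c)=0$ satisfies the strict inequality. Let $\gamma$ use $(\bar z,\bar u)$ and a Borel choice of a point of $\hat A(t,x,\bar\vartheta,\bar z,\bar u)$ nearest to $\bar a$. This rule is compatible at $\bar\vartheta$. By Assumption 3.1, it is continuous at $(\bar t,\bar x)$.

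*Type S.* Both constructions are available. Use the second at $\bar\vartheta$ and the first at every other $\vartheta$.

In each case, there is a small ball $B$ about $\bar q$, with closure in $\{t<T\}$, on whose closure the contact is strict. We choose it so that (4.2) holds on $B$ for $(\varphi+\varepsilon,\phi_k)$ at the required values of $\vartheta$, for all large $k$ and small $\varepsilon$.

For type E we also have $\varphi(\bar q)<w(\bar q)=\bar\phi_F(\bar q)$. So we may shrink $B$ and $\varepsilon$ until $\varphi+\varepsilon$ lies below a guarantee of type F on $B$.

By compactness, $\phi_k>\varphi+\varepsilon$ on $\partial B\cap\mathcal O$ after increasing $k$ and decreasing $\varepsilon$. Cut off $\varphi+\varepsilon$ and take its maximum with $\phi_k$. The result is a guarantee of the same type that exceeds $\bar\phi$ at $\bar q$. This is a contradiction.

**Step 3. The terminal inequality.** Fix $(\bar x,\bar y)$ and $\varepsilon>0$. On the unit ball $B$ about $(T,\bar x,\bar y)$, consider
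$$
\varphi(q):=g(\bar x,\bar y)-\varepsilon-k|(x,y)-(\bar x,\bar y)|^2-\lambda(T-t).
$$
Choose $k$ large, and then $\lambda$ large. Then $\varphi(T,\cdot)\le g$ on $B$, and $\varphi<\varphi_0$ on $\partial B\cap\mathcal O$. Moreover, $\mathcal L^c[\varphi,\varphi_0]\ge0$ on $B\cap\mathcal O$ whenever $z=u=0$.

After cutting off, $\max(\varphi_0,\varphi)$ is a guarantee of all three types, with rule $\gamma_0$. Hence $\bar\phi(T,\bar x,\bar y)\ge g(\bar x,\bar y)-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
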